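# DGD² Without the Oracle Radius: Imperfect Mixing Repairs a Loose Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

DGD², the double-mixing algorithm of Maros and Scutari, matches the centralized estimator in high-dimensional regression when the constraint radius equals the norm of the unknown parameter and the network mixes almost perfectly. We ask what it estimates when neither condition holds. For Gaussian designs and arbitrary closed convex constraints, we determine its limiting error up to constant factors.

In sparse regression, an overestimated radius forces a slow rate on the centralized estimator. DGD² pays only a fraction of this cost, given by an explicit function of the angles between the rows of the gossip matrix. On suitable networks, it remains minimax optimal over a range of radii in which the centralized error climbs to within a polylogarithmic factor of the noise variance. The gain needs no change to the algorithm, and more gossip destroys it. Low-rank matrix regression also exhibits a polynomial gain.

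## 1 Introduction

A network of $m$ agents holds $N=mn$ observations from a linear model with parameter $\theta^\star\in\mathbb R^d$. Agent $i$ has data $(X_i,y_i)$ with $n$ rows. The centralized estimator is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal C}\ \frac1m\sum_{i=1}^m\mathcal L_i(\theta),\qquad \mathcal L_i(\theta)\triangleq\frac1{2n}\|y_i-X_i\theta\|^2,\tag{1}$$

where $\mathcal C$ is typically a norm ball $\{\mathcal R(\theta)\le R\}$. Given a gossip matrix $W$, DGD² [1] iterates

$$z_i^t=\sum_jw_{ij}\theta_j^t,\qquad \theta_i^{t+1}=\Pi_{\mathcal C}\Big(\sum_jw_{ij}\big(z_j^t-\alpha\nabla\mathcal L_j(z_j^t)\big)\Big).\tag{2}$$

For $W=J\triangleq11^\top/m$, this is the centralized projected gradient algorithm (PGA).

For $s$-sparse regression, Maros and Scutari prove linear convergence to the error $\sigma^2s\log d/N$. Their theorem requires the oracle radius $R=\|\theta^\star\|_1$ and $\rho\triangleq\|W-J\|_2\lesssim m^{-5/2}$. In practice one has at most an upper bound on $\|\theta^\star\|_1$, and (1) is very sensitive to the excess [6, 7]. This raises two questions.

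**(Q1)** Does DGD² inherit this sensitivity from the estimator it was designed to emulate?

**(Q2)** Which property of the network determines the answer, and is better mixing always preferable?

Each agent holds two estimates in (2), so there are two errors:

$$r^t\triangleq\frac1m\sum_i\|\theta_i^t-\theta^\star\|^2,\qquad \bar r^t\triangleq\frac1m\sum_i\|z_i^t-\theta^\star\|^2.$$

The analysis in [1] follows $r^t$. We show that $r^t$ settles at the centralized level, whereas $\bar r^t$ can be polynomially smaller.

### 1.1 Related works

*Decentralized regression.* The guarantees for DGD² [1], penalized and adapt-then-combine schemes [3, 4], and gradient tracking [5] all aim at the accuracy of centralized methods [2]. Network terms enter these bounds only as a cost. Consensus errors have been interpreted as a regularizer of stochastic gradient training [14, 15], through a different mechanism, namely a preference for flat minima. Vogels et al. [16] show that variance reduction can describe a network better than its spectral gap.

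*Loose constraints.* For nonsingular designs, Chatterjee [6, Theorem 2.1] proves that a fixed excess in the $\ell_1$ radius produces squared error $N^{-1/2+o(1)}$. See [7] for random underdetermined designs and [8] for the under-penalized Lasso.

*Ensembles.* Our mechanism is that of bagging [9, 10]. The idea that spurious Lasso variables change under resampling underlies Bolasso [11] and stability selection [12]. The closest risk analysis is by Koriyama et al. [13], who treat separately trained estimators with $d$ proportional to $N$. In (2), there is no resampling and the members of the ensemble are coupled at every iteration. The gains we obtain change the rate of estimation.

### 1.2 Major contributions

**(i) The error of DGD² under any convex constraint.** Theorem 1 gives matching upper and lower bounds in terms of an ensemble of correlated Gaussian projections. On suitable networks, the centralized error has the order of the gradient side of a Poincaré inequality, while the error of DGD² is controlled by the variance side (Corollary 1).

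**(ii) Statistical guarantees.** For sparse regression with $R=\|\theta^\star\|_1+\tau$, the limiting error is, up to constants and an additive term of minimax order,

$$\Gamma(W)\cdot\frac{\sigma\tau}{\sqrt{N\log d}},\qquad \frac1m\le\Gamma(W)\le\Gamma(J)=1.$$

The factor $\Gamma(W)$ is explicit, and both extremes are attained up to constants (Corollary 2 and Section 5). Corollary 3 gives a polynomial separation for the nuclear norm. These results answer **(Q1)** and **(Q2)**.

**(iii) A new convergence analysis.** Comparing each $\theta_i^t$ with $\theta^\star$ or $\hat\theta$ cannot detect cancellation between agents. We compare the iterates with a random, non-consensual point, and control the empirical Hessians around that point with tolerance only $\sigma^2/N$.

## 2 Setup and Background

**Assumption 1.** *The data satisfy $y_i=X_i\theta^\star+\varepsilon_i$. The design rows are i.i.d. $\mathcal N(0,\Sigma)$, with $0\prec\mu I\preceq\Sigma\preceq LI$. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the design. The set $\mathcal C$ is closed and convex, and contains $\theta^\star$.*

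We write $\kappa=L/\mu$ and use the stepsize $\alpha=1/(2L)$ of [1].

**Assumption 2.** *$W$ is symmetric, nonnegative and stochastic. Its rows satisfy $m\|w_i\|^2\le\chi$.*

The last condition holds whenever $\rho^2\le(\chi-1)/m$. We call $W$ **$\chi_0$-spread** if also $m\|w_i\|^2\ge\chi_0$ for all $i$.

Throughout, $g\sim\mathcal N(0,\Sigma)$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $\mu,L,\chi$ and, in the corollaries, on a fixed exponent $\delta$.

**Geometry of the constraint.** Define

$$f(x)\triangleq\Pi_{\mathcal C}(\theta^\star+x)-\theta^\star,\qquad\varphi(x)\triangleq\max_{\Delta\in\mathcal C-\theta^\star}\Big\{\langle x,\Delta\rangle-\tfrac12\|\Delta\|^2\Big\},$$

so that $f=\nabla\varphi$. With $\nu_0\triangleq\alpha\sigma/(2\sqrt N)$, let

$$\psi(x)\triangleq\max_\pm\frac{\sqrt{2\varphi(\pm\nu_0x)}}{\nu_0},\qquad \mathsf{df}\triangleq1+\mathbb E\psi(g)^2,\qquad\Delta_{\rm cen}^2\triangleq\mathbb E\|f(\nu_0g)\|^2.$$

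The quantity $\mathsf{df}$ measures the degrees of freedom of the constraint. We also set $\mathcal I\triangleq[\nu_0,4\sqrt\chi\,\nu_0]$.

**Conditioning on the noise.** By Gaussian concentration, for $N\ge3$ and with probability at least $1-2/N$,

$$\Big|\frac{\|\varepsilon_j\|}{\sigma\sqrt n}-1\Big|\le3\sqrt{\frac{\log N}n}\qquad\text{for all }j.\tag{3}$$

We fix any noise realization satisfying (3). All later probabilities and expectations are conditional on it.

## 3 DGD² as an Ensemble Method

Suppose that all agents start at $\theta^\star$. The local gradient of agent $j$ is then a multiple of $\gamma_j\triangleq X_j^\top\varepsilon_j/\|\varepsilon_j\|$, and these vectors are i.i.d. $\mathcal N(0,\Sigma)$. One mixing gives each agent its own reweighting of the gradients. The agent projects, and the next mixing averages the projections.

Accordingly, for noise levels $\varsigma_1,\dots,\varsigma_m$, define

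$$\xi_i\triangleq\frac\alpha{\sqrt n}\sum_jw_{ij}\varsigma_j\gamma_j,\qquad\Delta^2_{\rm ens}\triangleq\frac1m\sum_j\mathbb E\Big\|\sum_iw_{ji}f(\xi_i)\Big\|^2.\tag{4}$$

If all $\varsigma_j\in[\sigma/2,2\sigma]$, then $\xi_i\sim\mathcal N(0,\nu_i^2\Sigma)$ with $\nu_i\in\mathcal I$. For equal noise levels, the correlation between $\xi_i$ and $\xi_l$ is

$$c_{il}\triangleq\frac{\langle w_i,w_l\rangle}{\|w_i\|\,\|w_l\|}.$$

A loose $\ell_1$ constraint lets each agent fit the most extreme coordinates of its noise. When $c_{il}$ stays away from one, two agents rarely select the same coordinates, and averaging dilutes their errors.

This happens for most pairs when $W$ is spread and $\rho$ is small. Indeed,

$$\frac1{m^2}\sum_{i,l}\big(m\langle w_i,w_l\rangle-1\big)^2=\|(W-J)^2\|_F^2\le\chi\rho^2.$$

By Markov's inequality, a $\chi_0$-spread matrix therefore satisfies

$$c_{il}\le2/\chi_0\quad\text{for all but a fraction }\chi\rho^2\text{ of the pairs }(i,l).\tag{5}$$

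## 4 Statistical-Computational Guarantees

Our main result shows that the one-step picture describes the whole algorithm. Write $r^\infty=\limsup_tr^t$, $\bar r^\infty=\limsup_t\bar r^t$, and $\mathbb E_{\mathcal E}Y=\mathbb E[Y1_{\mathcal E}]$.

**Theorem 1.** *Under Assumptions 1 and 2, there is $c_0=c_0(\mu,L,\chi)>0$ such that the following holds whenever*

$$\zeta\triangleq\frac{\mathsf{df}}N+\sqrt{\frac{\log N}n}\le c_0.$$

*There are noise levels $\varsigma_j=\sigma(1+\mathcal O(\zeta))$ in (4), not depending on the design, and an event $\mathcal E$ of probability at least $1-N^{-2}$, such that from every feasible, possibly data-dependent, initialization,*

$$\mathbb E_{\mathcal E}\bar r^t\lesssim\Big(1-\frac1{4\kappa}\Big)^t\big(\mathbb E_{\mathcal E}r^0+\sigma^2\big)+\Delta_{\rm ens}^2+\frac{\sigma^2}N.\tag{6}$$

*Moreover,*

$$\mathbb E_{\mathcal E}\bar r^\infty+\frac{\sigma^2}N\asymp\Delta^2_{\rm ens}+\frac{\sigma^2}N,\qquad\mathbb E_{\mathcal E}r^\infty+\frac{\sigma^2}N\asymp\Delta^2_{\rm cen}+\frac{\sigma^2}N.\tag{7}$$

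*On the centralized benchmark:* For $W=J$, every solution of (1) is a fixed point of (2). Hence (7) identifies $\Delta_{\rm cen}^2$ as the order of the error of $\hat\theta$. Any method converging to $\hat\theta$, as gradient tracking is designed to do, inherits this error.

*On the size of the gain:* The Gaussian Poincaré inequality gives $\nu^{-2}\operatorname{Var}\varphi(\nu g)\lesssim\Delta^2_{\rm cen}$ for $\nu\in\mathcal I$. The next result bounds the error of DGD² by the smaller side of this inequality.

**Corollary 1.** *In the setting of Theorem 1, if $W$ is $4$-spread, then*

$$\Delta_{\rm ens}^2\lesssim\sup_{\nu\in\mathcal I}\frac{\operatorname{Var}\varphi(\nu g)}{\nu^2}+\rho^2\Delta^2_{\rm cen}.$$

The proof uses Chatterjee's principle that superconcentration implies chaos [19].

### 4.1 Statistical guarantees

We now take $\mathcal C=\{\theta:\mathcal R(\theta)\le\mathcal R(\theta^\star)+\tau\}$, with slack $\tau\ge0$, and put $K\triangleq\tau\sqrt N/\sigma$. Below, $c_1>0$ is a sufficiently small constant.

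*1) Sparse vector regression:* Let $\mathcal R=\|\cdot\|_1$, let $\theta^\star$ have at most $s\ge1$ nonzero entries, and let $\Sigma$ have unit diagonal. Define

$$\Delta^2_{\rm stat}\triangleq\frac{\sigma^2s\log d}N,\qquad\Delta^2_{\rm slack}\triangleq\frac{\sigma\tau}{\sqrt{N\log d}},\qquad\lambda^2\triangleq2\log\frac d{(K+1)\log d}.$$

With $\bar\Phi$ the standard Gaussian upper tail, set

$$\Gamma(W)\triangleq\frac2{m^2}\sum_{i,l}\bar\Phi\Big(\lambda\sqrt{\frac{1-c_{il}}{1+c_{il}}}\Big).$$

**Corollary 2.** *Under Assumptions 1 and 2, fix $\delta>0$ and suppose that*

$$d\ge N^{1+\delta},\qquad s\log d\le c_1N,\qquad n\ge\log^3d,\qquad\tau\le\frac{c_1\sigma\sqrt N}{\log^{3/2}d}.$$

*Then Theorem 1 applies, and the following hold.*

*(a) The limiting errors satisfy*

$$\begin{aligned}\mathbb E_{\mathcal E}\bar r^\infty+\Delta^2_{\rm stat}&\asymp\Delta^2_{\rm stat}+\Gamma(W)\,\Delta^2_{\rm slack},\\ \mathbb E_{\mathcal E}r^\infty+\Delta^2_{\rm stat}&\asymp\Delta^2_{\rm stat}+\Delta^2_{\rm slack}.\end{aligned}$$

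*(b) If $W$ is $(2+4/\delta)$-spread, and either $\tau\le\sigma\sqrt s$ or $d\ge N^{2+\delta}$, then*

$$\mathbb E_{\mathcal E}\bar r^\infty\lesssim\Delta^2_{\rm stat}+\rho^2\Delta^2_{\rm slack}.$$

*(c) If $m\|w_i\|^2\le1+1/\log d$ for all $i$, then $\Gamma(W)\asymp1$.*

Consider part (b) on a network with $\rho^2\lesssim1/m$.

- **A radius twice too large.** Let $s$ be fixed, $d$ polynomial in $N$, $\|\theta^\star\|=\sigma$, $R=2\|\theta^\star\|_1$, and $m\ge\sqrt N$. The centralized error has order $\sigma^2/\sqrt{N\log d}$. The error of DGD² is $\mathcal O(\sigma^2\log d/N)$.
- **Every admissible radius.** If $d\ge N^{2+\delta}$ and $n\lesssim s\log^3d$, DGD² has error $\mathcal O(\Delta_{\rm stat}^2)$ for every $\tau$ in the corollary. Over this range, the centralized error grows to order $\sigma^2/\log^2d$.

Under the condition $\rho\lesssim m^{-5/2}$ of [1], part (c) applies once $m\ge C\log^{1/4}d$. The gain thus occurs outside the regime analyzed there.

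*2) Low-rank matrix regression:* Let $\theta^\star$ be a $p\times p$ matrix of rank at most $s$, where $1\le s\le p/2$. Take $\Sigma=I$ and let $\mathcal R$ be the nuclear norm. For this model, define

$$\Delta^2_{\rm stat}\triangleq\frac{\sigma^2sp}N,\qquad\Delta^2_{\rm slack}\triangleq\frac{\sigma^2K^{7/5}}{Np^{1/10}}.$$

**Corollary 3.** *Under Assumptions 1 and 2, fix $\delta\in(0,1/10)$ and let $p$ be sufficiently large. Suppose that $\sqrt p\le K\le p$, $K\sqrt p+sp\le c_1N$, and $\log N\le c_1n$. Then*

$$\mathbb E_{\mathcal E}r^\infty+\Delta^2_{\rm stat}\asymp\Delta^2_{\rm stat}+\Delta^2_{\rm slack}.$$

*If $W$ is $4$-spread, then*

$$\mathbb E_{\mathcal E}\bar r^\infty\lesssim\Delta^2_{\rm stat}+\big(\rho^2+K^{1/5}p^{\delta-3/10}\big)\Delta^2_{\rm slack}.$$

For example, take $s=1$, $\tau=\sigma$, $N=p^{7/4}$ and $\rho^2\le p^{-1/8}$. The centralized estimator misses the minimax rate by a factor $p^{1/8}$, while DGD² is within $p^\delta$ of it.

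### 4.2 Sketch of proof of Theorem 1

The comparison point is $\theta_i^\circ=\theta^\star+f(\xi_i)$. It depends on the design, which causes two difficulties.

First, this point fits part of the noise, so its residual is not $\varepsilon$. We compensate by damping the noise of agent $j$ by a factor $1+b_j$, chosen self-consistently. This is a network version of the Onsager correction of approximate message passing [17]. A second-order Stein identity [18] bounds the remaining discrepancy by $\sqrt L\,\Delta_{\rm ens}$, up to a lower-order term. This explicit constant is what makes the lower bound possible.

Second, restricted curvature around $\theta^\star$ has a tolerance that can exceed $\Delta^2_{\rm ens}$. We add to $\|\theta_i-\theta_i^\circ\|^2$ the gap in the optimality condition of the projection. The sublevel sets of this potential have small Gaussian width at every relevant scale, and each depends on the design through a single Gaussian vector.

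## 5 Network Examples

**(i) One gossip round on a dense graph.** Fix a prime $q\ge\chi_0$ and let the agents be the lines through the origin of $\mathbb F_q^k$, $k\ge3$. Each line is orthogonal to $D=(m-1)/q$ lines; give these weight $1/D$. Then $m\|w_i\|^2\in[q,q+1]$. All pairs of distinct rows overlap equally, so $\rho^2\le1/D\lesssim1/m$. This realizes both examples following Corollary 2.

**(ii) Bounded degree.** Let $\bar W$ be simple random walk on a non-bipartite, vertex-transitive Ramanujan graph of fixed degree $D$ [22]. Let $W=\bar W^k$ and $\rho_*=2\sqrt{D-1}/D$. Then $m\|w_i\|^2=1+u_k$, where $u_k=\operatorname{tr}\bar W^{2k}-1$.

By log-convexity, $u_{k+1}/u_k\ge u_1/u_0\ge1/(2D)$ for large $m$. Hence the last $k$ with $u_k\ge\chi_0$ has $u_k\le2D\chi_0$, and this $k$ is $\mathcal O(\log m)$. Counting closed walks in the $D$-regular tree gives $1+u_k\gtrsim m\rho_*^{2k}k^{-3/2}$. At this $k$, the matrix $W$ is therefore spread, with $\rho^2\lesssim\log^{3/2}m/m$.

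On the other hand, $u_{k+1}\le\rho_*^2u_k$. By Corollary 2(c), only $\mathcal O(\log\log d)$ further gossip rounds erase the whole gain.

**(iii) The cycle.** Let $W$ be the $k$-step lazy walk on a cycle. Half of its mass lies within distance $\sqrt k$, so Assumption 2 forces $k\gtrsim m^2$. For agents at distance $\ell$, Fourier expansion gives

$$1-c_{il}\le m\|w_i-w_l\|^2\le\sum_{j\in\mathbb Z}e^{-2\pi^2kj^2/m^2}\Big(\frac{2\pi j\ell}m\Big)^2\lesssim\frac{\ell^2}{m^2}.$$

The pairs with $\ell\le m/\lambda$ show that $\Gamma(W)\gtrsim1/\sqrt{\log d}$. On cycles, the gain is at most logarithmic.

## 6 Concluding Remarks

The two mixings of DGD² play different statistical roles. One gives the agents different versions of the sample, and the other aggregates their estimates. With a loose constraint, this can recover the oracle rate where exact optimization cannot.

The comparison is with (1) at the same radius, and a server could of course simulate DGD². Our proofs use Gaussian designs and a logarithmic or polylogarithmic local sample size. They do not optimize the dependence on $\kappa$ and $\chi$, and we do not claim that the upper bound in Corollary 3 is sharp.

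# Appendix

Section A collects notation and tools. Section B proves Theorem 1 from two lemmata, which are established in Sections C and D. Section E proves the corollaries.

## A Notation and Tools

Bold letters denote stacks of $m$ vectors. We use the normalized inner products $\frac1m\sum_i\langle u_i,v_i\rangle$ for stacks and $\frac1N\sum_aq_aq_a'$ for vectors indexed by samples. Both induced norms are written $|\cdot|$, while $\|\cdot\|$ is the unnormalized Euclidean norm.

Let $x_a$ be the $a$-th design row and $j(a)$ its owner. Put $\mathbf W=W\otimes I$, let $\Sigma$ act blockwise, and define $(\mathbf X\mathbf v)_a=x_a^\top v_{j(a)}$. The adjoint is $(\mathbf X^*q)_j=\frac1n\sum_{j(a)=j}q_ax_a$. Since $\mathsf{df}\ge1$, taking $c_0$ small also makes $N$ large.

Besides Gaussian concentration and the Poincaré inequality, we use two published results.

**Stein identities** [18]. If $H:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then $\langle g,H(g)\rangle-\operatorname{tr}(\Sigma\nabla H(g))$ has mean zero and second moment

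$$\mathbb E\langle H,\Sigma H\rangle+\mathbb E\operatorname{tr}\big((\Sigma\nabla H)^2\big).\tag{8}$$

**Matrix deviation inequality** [20, Theorem 11.1.5]. Let $G$ have i.i.d. $\mathcal N(0,\Sigma)$ columns, let $F\le\|\cdot\|$ be a seminorm, and let $\mathcal T$ be a bounded set. Put $\operatorname{gc}(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}|z^\top u|$, with $z$ standard Gaussian. Then

$$Y\triangleq\sup_{u\in\mathcal T}\big|F(Gu)-\|u\|\,\mathbb EF(g)\big|\quad\text{satisfies}\quad\mathbb EY\lesssim\operatorname{gc}(\mathcal T).\tag{9}$$

The variable $Y$ is $\mathcal O(\operatorname{gc}(\mathcal T))$-Lipschitz in the underlying standard Gaussians. Hence $\mathbb EY^2\lesssim\operatorname{gc}(\mathcal T)^2$, and $Y\lesssim\operatorname{gc}(\mathcal T)\sqrt{\log N}$ with probability at least $1-N^{-4}$.

**Facts about the projection.** Almost everywhere, $0\preceq\nabla f\preceq I$. The optimality condition gives $\|f(x)\|^2\le\langle x,f(x)\rangle\le2\varphi(x)$, so $\psi$ is $1$-Lipschitz. Consequently, $\mathbb E\psi(g)^4\lesssim\mathsf{df}^2$ and $\mathbb Ee^{c\psi(g)^2}\le e^{C\mathsf{df}}$. Since $(\mathcal C-\theta^\star)/\nu$ shrinks as $\nu$ grows,

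$$\|f(\nu x)\|^2\le\langle\nu x,f(\nu x)\rangle\le2\varphi(\nu x)\le\nu^2\psi(x)^2\qquad(\nu\ge\nu_0).\tag{10}$$

Finally, let $\ell\ge1$, $u=f(x)$ and $v=f(\ell x)$. The two optimality conditions give $\langle v-\ell u,v-u\rangle\le0$, whence $\|u\|\le\|v\|\le\ell\|u\|$. Therefore

$$\mathbb E\|f(\nu g)\|^2\asymp\Delta^2_{\rm cen}\qquad(\nu\in\mathcal I).\tag{11}$$

## B Proof of Theorem 1

For $b\in[0,1/2]^m$, put $\tilde\varepsilon_j=\varepsilon_j/(1+b_j)$ and $\varsigma_j=\|\tilde\varepsilon_j\|/\sqrt n$. By (3), $\varsigma_j\in[\sigma/2,2\sigma]$. Definition (4) becomes $\boldsymbol\xi=\alpha\mathbf W\mathbf X^*\tilde\varepsilon$. Set

$$\mathbf f=(f(\xi_i))_i,\qquad\mathbf e^\circ=\mathbf W\mathbf f,\qquad q=\varepsilon-\tilde\varepsilon-\mathbf X\mathbf e^\circ,$$

so that $\mathbb E|\mathbf e^\circ|^2=\Delta_{\rm ens}^2$.

**Lemma 1.** *There is a deterministic $b$, with $0\le b_j\lesssim\mathsf{df}/N$, such that*

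$$\big(\mathbb E|q|^2/L\big)^{1/2}\le\Delta_{\rm ens}+C\sigma/\sqrt N.$$

Fix this $b$. Then $\varsigma_j=\sigma(1+\mathcal O(\zeta))$. Call $\mathbf h$ *feasible* if $\theta^\star+f(\xi_i)+h_i\in\mathcal C$ for all $i$, and define

$$D_i(h_i)=-\langle\xi_i-f(\xi_i),h_i\rangle\ge0,\qquad U_i(h_i)=\|h_i\|^2+D_i(h_i)+\frac{\sigma^2}N.$$

Let $U(\mathbf h)=\frac1m\sum_iU_i(h_i)$. The Hessian deviation is the bilinear form

$$B(\mathbf u,\mathbf v)=\langle\mathbf{XWu},\mathbf{XWv}\rangle-\langle\mathbf{Wu},\Sigma\mathbf{Wv}\rangle.$$

**Lemma 2.** *On an event $\mathcal E$ of probability at least $1-N^{-2}$, all feasible $\mathbf h,\mathbf h'$ satisfy*

$$|B(\mathbf h,\mathbf h')|\le\frac\mu5\sqrt{U(\mathbf h)U(\mathbf h')},\qquad U(\mathbf h)\lesssim|\mathbf f+\mathbf h|^2+\sigma^2.$$

**The recursion.** Let $h_i^t=\theta_i^t-\theta^\star-f(\xi_i)$ and $v_t=\sqrt{U(\mathbf h^t)}$. The error of the mixed iterates is $\mathbf e^t=\mathbf e^\circ+\mathbf{Wh}^t$, so $\bar r^t=|\mathbf e^t|^2$. Iteration (2) reads $\theta_i^{t+1}=\theta^\star+f(u_i^t)$, where $\mathbf u^t=\mathbf W(\mathbf e^t+\alpha\mathbf X^*(\varepsilon-\mathbf X\mathbf e^t))$. Thus

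$$\mathbf u^t-\boldsymbol\xi=\mathbf W\big(\mathbf e^\circ+\mathbf{Wh}^t+\alpha\mathbf X^*(q-\mathbf{XWh}^t)\big).$$

Optimality of the projection gives $\langle\mathbf u^t-\mathbf f-\mathbf h^{t+1},\mathbf h^{t+1}\rangle\ge0$. Equivalently,

$$\begin{aligned}v_{t+1}^2-\frac{\sigma^2}N&\le\langle\mathbf u^t-\boldsymbol\xi,\mathbf h^{t+1}\rangle\\&=\langle\mathbf e^\circ+(I-\alpha\Sigma)\mathbf{Wh}^t,\mathbf{Wh}^{t+1}\rangle+\alpha\langle q,\mathbf{XWh}^{t+1}\rangle-\alpha B(\mathbf h^t,\mathbf h^{t+1}).\end{aligned}$$

We bound the first inner product in two ways: directly, and through the identity

$$\mathbf e^\circ+(I-\alpha\Sigma)\mathbf{Wh}^t=(I-\alpha\Sigma)\mathbf e^t+\alpha\Sigma\mathbf e^{t+1}-\alpha\Sigma\mathbf{Wh}^{t+1},$$

whose last term contributes nonpositively. On $\mathcal E$, we have $|\mathbf{XWh}^{t+1}|^2\le1.2Lv_{t+1}^2$. Dividing by $v_{t+1}\ge\sigma/\sqrt N$ yields

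$$v_{t+1}\le\min\Big\{|\mathbf e^\circ|+\Big(1-\frac1{2\kappa}\Big)v_t,\ |\mathbf e^t|+|\mathbf e^{t+1}|\Big\}+\frac{v_t}{10\kappa}+0.55\frac{|q|}{\sqrt L}+\frac\sigma{\sqrt N}.\tag{12}$$

**Upper bounds.** The first entry of the minimum gives

$$v_t\le\Big(1-\frac1{4\kappa}\Big)^tv_0+4\kappa\Big(|\mathbf e^\circ|+\frac{|q|}{\sqrt L}+\frac\sigma{\sqrt N}\Big).$$

By Lemma 2, $v_0^2\lesssim r^0+\sigma^2$. Also $\sqrt{\bar r^t}\le|\mathbf e^\circ|+v_t$, $\sqrt{r^t}\le|\mathbf f|+v_t$, and $|\mathbf e^\circ|\le|\mathbf f|$. Lemma 1 and (11) now give (6) and both upper bounds in (7).

**Lower bounds.** We have just shown that $v_\infty=\limsup_tv_t$ is finite on $\mathcal E$. The second entry of the minimum in (12) gives

$$0.9\,v_\infty\le2\sqrt{\bar r^\infty}+0.55\frac{|q|}{\sqrt L}+\frac\sigma{\sqrt N}.$$

Since $|\mathbf e^\circ|\le\sqrt{\bar r^\infty}+v_\infty$, it follows that on $\mathcal E$,

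$$|\mathbf e^\circ|\le4\sqrt{\bar r^\infty}+\frac23\frac{|q|}{\sqrt L}+\frac{2\sigma}{\sqrt N}.\tag{13}$$

By (10), $\mathbb E|\mathbf f|^4\lesssim\sigma^4$, so Cauchy–Schwarz gives $\mathbb E[|\mathbf f|^21_{\mathcal E^c}]\lesssim\sigma^2/N$. Taking $L^2$ norms in (13) and using Lemma 1,

$$\Delta_{\rm ens}\le4(\mathbb E_{\mathcal E}\bar r^\infty)^{1/2}+\tfrac23\Delta_{\rm ens}+C\sigma/\sqrt N.$$

This is the first lower bound in (7).

Because $\bar r^t\le r^t$ and $|\mathbf f|\le\sqrt{r^\infty}+v_\infty$, inequality (13) also holds with $(\mathbf f,r^\infty)$ in place of $(\mathbf e^\circ,\bar r^\infty)$. The same argument, with $\Delta^2_{\rm ens}\le\mathbb E|\mathbf f|^2\asymp\Delta^2_{\rm cen}$, proves the second. ∎

## C Technical Lemmata

Let $T(x)=\operatorname{tr}(\Sigma\nabla f(x))$. Note that $\|\Sigma^{1/2}\nabla f\,\Sigma^{1/2}\|_F^2\le LT$.

**Lemma 3.** *For $\nu\ge\nu_0$, the mean $\mathbb ET(\nu g)$ is continuous in $\nu$, and*

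$$\mathbb ET(\nu g)\le\mathsf{df},\qquad\operatorname{Var}T(\nu g)\lesssim\mathsf{df},\qquad\mathbb Ee^{cT(\nu g)}\le e^{C\mathsf{df}}.$$

*Proof.* Put $H(g)=f(\nu g)/\nu$. Stein's identity gives $\mathbb ET(\nu g)=\mathbb E\langle g,H\rangle$. This is continuous in $\nu$, and is at most $\mathsf{df}$ by (10). By (8), $\mathbb E(T-\langle g,H\rangle)^2\le2L\,\mathsf{df}$.

A projection is constant along normal rays, so $\nabla H\,(g-H)=0$ almost everywhere. The gradient of $\langle g,H\rangle$ is therefore $H+\nabla H\,H$, of norm at most $2\|H\|$. The Poincaré inequality completes the variance bound.

For the exponential moment, write $g=\Sigma^{1/2}z$ and $P(z)=\Sigma^{1/2}H(g)/L$, so that $0\preceq\nabla P\preceq I$. The map $z\mapsto z+P(z)$ is injective and Lipschitz. Changing variables gives

$$\mathbb E\Big[\det(I+\nabla P)\,e^{-\langle z,P\rangle-\|P\|^2/2}\Big]\le1.$$

The determinant is at least $2^{T/L}$. By (10), both $\langle z,P\rangle$ and $\|P\|^2$ are at most $\psi(g)^2/L$. Hence

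$$\mathbb E\exp\Big(\big(T\log2-\tfrac32\psi(g)^2\big)/L\Big)\le1.$$

Hölder's inequality and $\mathbb Ee^{c\psi(g)^2}\le e^{C\mathsf{df}}$ finish the proof. ∎

**Proof of Lemma 1.** Consider the map

$$b\longmapsto\Big(\frac\alpha n\sum_iw_{ij}^2\,\mathbb ET(\xi_i)\Big)_{j=1}^m.$$

By Lemma 3, it is continuous and its entries lie in $[0,\alpha\chi\,\mathsf{df}/N]\subset[0,1/2]$. Brouwer's theorem provides a fixed point $b$.

Fix a sample $a$ with owner $j$, and let $\tilde\varepsilon_a$ be its damped noise entry. The Jacobian of $e_j^\circ$ with respect to $x_a$ is

$$A_a=\frac{\alpha\tilde\varepsilon_a}n\sum_iw_{ij}^2\nabla f(\xi_i).$$

The fixed-point equation says that $\mathbb E\operatorname{tr}(\Sigma A_a)=b_j\tilde\varepsilon_a=\varepsilon_a-\tilde\varepsilon_a$. Therefore

$$-q_a=\big[x_a^\top e_j^\circ-\operatorname{tr}(\Sigma A_a)\big]+\big[\operatorname{tr}(\Sigma A_a)-\mathbb E\operatorname{tr}(\Sigma A_a)\big].$$

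Apply (8) to the first bracket, conditionally on the other rows, and Lemma 3 to the second. Since $\frac1n\sum_iw_{ij}^2\le\chi/N$, we obtain

$$(\mathbb Eq_a^2)^{1/2}\le\sqrt L\,(\mathbb E\|e_j^\circ\|^2)^{1/2}+C|\varepsilon_a|\frac{\sqrt{\mathsf{df}}}N.$$

Take the root mean square over $a$, and use (3) and $\mathsf{df}\le N$. ∎

## D Empirical-Population Hessian Deviation Bounds

Define the seminorm

$$F_i(x)=\sup_{h\text{ feasible for agent }i}\frac{|\langle x,h\rangle|}{\sqrt{U_i(h)}}\le\|x\|.$$

It depends on the design only through $\xi_i$. In this section, $g$ is independent of the design and $\eta\in(0,1)$ is a small constant. Hidden constants do not depend on $\eta$, and $c_0$ is chosen after $\eta$.

**Lemma 4.** *For each $i$, with probability at least $1-N^{-4}$,*

$$F_i(\xi_i/\nu_i)^2\lesssim\eta N,\qquad\mathbb E_gF_i(g)^2\lesssim\eta N,$$

*and $U_i(h)\lesssim\|f(\xi_i)+h\|^2+\sigma^2$ for all feasible $h$.*

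*Proof.* Drop the index $i$. For $\Delta\in\mathcal C-\theta^\star$ and $\ell\ge\nu_0$, (10) gives

$$2\ell|\langle x,\Delta\rangle|\le\|\Delta\|^2+\ell^2\psi(x)^2.$$

Choose $\ell=\nu_0+\|\Delta\|/\psi(x)$, or let $\ell\to\infty$ if $\psi(x)=0$. Applying the result to $f(\xi)+h$ and to $f(\xi)$, we get

$$|\langle x,h\rangle|\le\psi(x)\big(\|h\|+2\|f(\xi)\|\big)+\nu_0\psi(x)^2.\tag{14}$$

*The direction $\xi$.* With probability at least $1-e^{-c\eta N}$, we have $\psi(\xi/\nu)^2\le\eta N$, and then $\|f(\xi)\|\lesssim\sqrt\eta\,\sigma$. Combining (14) with the definition of $D$ gives

$$|\langle\xi,h\rangle|\lesssim\sqrt\eta\,\sigma\|h\|+\min\{D(h),\eta\sigma^2\}\lesssim\sqrt\eta\,\sigma\sqrt{U(h)}.$$

This bounds $F(\xi/\nu)$. The first inequality also gives $D(h)\lesssim\|h\|^2+\sigma^2$, which proves the bound on $U$.

*Large scales.* If $U(h)\ge\sigma^2$, then (14) gives

$$\frac{|\langle g,h\rangle|}{\sqrt{U(h)}}\lesssim\psi(g)+\frac{\psi(g)^2}{\sqrt N}.$$

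The right side has second moment $\mathcal O(\mathsf{df})$.

*Small scales.* Let $\varrho$ range over the $\mathcal O(\log N)$ values $2^k\sigma/\sqrt N\le2\sigma$, $k\ge0$, and put

$$\omega_\varrho(x)=\sup\{\langle x,h\rangle/\varrho:\ h\text{ feasible},\ U(h)\le\varrho^2\}.$$

Set $\ell=\varrho/\sqrt{\eta N}$. Testing $\Delta=f(\xi)+h$ in the definition of $\varphi(\xi+\ell g)$ gives

$$\ell\varrho\,\omega_\varrho(g)\le\varrho^2+\varphi(\xi+\ell g)-\varphi(\xi)-\ell\langle g,f(\xi)\rangle.$$

By Gaussian integration by parts, the mean of the right side over $g$ is $\varrho^2+\ell^2A_\varrho/2$, where

$$A_\varrho=\int_0^1\mathbb E_gT(\xi+\ell\sqrt u\,g)\,du.$$

The vector $\xi+\ell\sqrt u\,g$ is Gaussian with scale at least $\nu_0$. Jensen's inequality and Lemma 3 therefore give $\mathbb Ee^{cA_\varrho}\le e^{C\mathsf{df}}$. Outside an event of probability $\mathcal O(e^{-c\eta N}\log N)$, all $A_\varrho\le\eta N$, and hence all $\mathbb E_g\omega_\varrho(g)\le2\sqrt{\eta N}$.

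Each $\omega_\varrho$ is $1$-Lipschitz, so

$$\mathbb E_g\max_{\varrho,\pm}\omega_\varrho(\pm g)^2\lesssim\eta N+\log N\lesssim\eta N.$$

For $U(h)\le\sigma^2$, the ratio defining $F(g)$ is at most $2\max_{\varrho,\pm}\omega_\varrho(\pm g)$. ∎

**Proof of Lemma 2.** We work on the event that Lemma 4 holds for all agents. This gives the second claim. For the first, let

$$\mathcal K=\Big\{\mathbf v:\ \langle\mathbf x,\mathbf v\rangle^2\le\frac1m\sum_iF_i(x_i)^2\ \text{ for all stacks }\mathbf x\Big\}.$$

This set is symmetric, convex, and contained in the unit ball. By Cauchy–Schwarz, it contains $\mathbf h/\sqrt{U(\mathbf h)}$ for every feasible $\mathbf h$.

Take independent copies $\gamma_j'$ of the $\gamma_j$ and set

$$\tilde X_j=X_j+\frac{\varepsilon_j}{\|\varepsilon_j\|}(\gamma_j'-\gamma_j)^\top.$$

The design $\tilde X$ has the law of $X$ and is independent of the $\gamma_j$, hence of $\mathcal K$.

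*Step 1: the independent design.* Condition on the $\gamma_j$, and let

$$Z=\sup_{\mathbf v\in\mathcal K}\big||\tilde{\mathbf X}\mathbf{Wv}|^2-|\Sigma^{1/2}\mathbf{Wv}|^2\big|,\qquad\mathcal A=\tilde{\mathbf X}\mathbf W\mathcal K.$$

Let $X'\in\mathbb R^{N\times d}$ be another independent design, and let $M_i=\operatorname{diag}(w_{ij(a)}/n)_{a\le N}$. Symmetrize, and use that $(\tilde X\pm X')/\sqrt2$ are again independent designs. This gives

$$\mathbb EZ\le2\,\mathbb E\sup_{u\in\mathcal A,\,\mathbf v\in\mathcal K}\langle u,\mathbf X'\mathbf{Wv}\rangle\le2\,\mathbb E\sup_{u\in\mathcal A}\Big(\frac1m\sum_iF_i(X'^\top M_iu)^2\Big)^{1/2}.$$

By (9), conditionally on $\tilde X$,

$$F_i(X'^\top M_iu)\le C\sqrt{\eta N}\,\|M_iu\|+Y_i,\qquad\mathbb E_{X'}Y_i^2\lesssim\operatorname{gc}(M_i\mathcal A)^2.$$

For the first term, Assumption 2 gives

$$\frac1m\sum_i\|M_iu\|^2\le\frac\chi N|u|^2\le\frac\chi N(L+Z).$$

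For the second, the definition of $\mathcal K$ gives, with i.i.d. standard Gaussians $z_a$,

$$\mathbb E\operatorname{gc}(M_i\mathcal A)^2\le\frac1m\sum_l\mathbb EF_l\Big(\frac mn\sum_az_aw_{ij(a)}w_{j(a)l}\,\tilde x_a\Big)^2\lesssim\eta N\frac mn\sum_jw_{ij}^2\|w_j\|^2\le\eta\chi^2.$$

Thus $\mathbb EZ\lesssim\sqrt{\eta(L+\mathbb EZ)}+\sqrt\eta$. As $\mathbb EZ$ is finite, $\mathbb EZ\lesssim\sqrt\eta$.

Now consider

$$Z'=\sup_{\mathbf v\in\mathcal K}\big||\tilde{\mathbf X}\mathbf{Wv}|-|\Sigma^{1/2}\mathbf{Wv}|\big|\le\sqrt Z.$$

Since $\|(\mathbf{Wv})_j\|^2\le\chi$ on $\mathcal K$, the variable $Z'$ is $\sqrt{L\chi/N}$-Lipschitz in the standardized design. Hence $Z'\lesssim\eta^{1/4}$ with probability at least $1-e^{-c\sqrt\eta N}$.

*Step 2: the resampled directions.* Let $G$ and $G'$ have columns $\gamma_j$ and $\gamma_j'$. For a unit vector $\beta\in\mathbb R^m$, write $\beta^{(i)}=(w_{ij}\beta_j)_j$. By duality, every $\mathbf v\in\mathcal K$ satisfies

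$$|(\mathbf X-\tilde{\mathbf X})\mathbf{Wv}|^2=\frac1N\sum_j\langle\gamma_j-\gamma_j',(\mathbf{Wv})_j\rangle^2\le\frac1n\sup_\beta\sum_iF_i\big((G-G')\beta^{(i)}\big)^2.\tag{15}$$

Fix $i$, and condition now on $\xi_i$ only. We have $\xi_i/\nu_i=Ga_i$ for a deterministic unit vector $a_i$. The matrix

$$G_i=G+(g-\xi_i/\nu_i)a_i^\top$$

has the law of $G$ and is independent of $\xi_i$.

Apply (9) to $(G_i-G')/\sqrt2$ and the set $\{\beta^{(i)}:\|\beta\|=1\}$, whose Gaussian complexity is at most $\|w_i\|$. Control the rank-one difference $G-G_i$ by Lemma 4 and concentration of $F_i(g)$. With conditional probability at least $1-2N^{-4}$, we obtain

$$F_i\big((G-G')\beta^{(i)}\big)\lesssim\sqrt{\eta N}\,\|\beta^{(i)}\|+\|w_i\|\sqrt{\log N}\qquad\text{for all }\beta.$$

Take a union bound over $i$. Since $\sum_i\|\beta^{(i)}\|^2\le\chi/m$ and $\sum_i\|w_i\|^2\le\chi$, the right side of (15) is $\mathcal O(\eta+\log N/n)=\mathcal O(\eta)$.

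*Conclusion.* The two steps give $|B(\mathbf v,\mathbf v)|\lesssim\eta^{1/4}$ on $\mathcal K$. Polarization, using $(\mathbf u\pm\mathbf v)/2\in\mathcal K$, gives the same order for $B(\mathbf u,\mathbf v)$. Choose $\eta$ so that this bound is at most $\mu/5$. For small $c_0$, the failure probabilities sum to at most $N^{-2}$. ∎

## E Proofs of Corollaries 1–3

The correlation between $\xi_i$ and $\xi_l$ is $\tilde c_{il}=c_{il}(1+\mathcal O(\zeta))\in[0,1]$. Writing $Q_{il}=\mathbb E\langle f(\xi_i),f(\xi_l)\rangle$, Jensen's inequality and Assumption 2 give

$$\frac1{m^2}\sum_{i,l}Q_{il}\le\Delta^2_{\rm ens}=\frac1m\sum_{i,l}(W^2)_{il}Q_{il}\le\frac\chi{m^2}\sum_{i,l}|Q_{il}|.\tag{16}$$

These relations remain valid with any square-integrable vectors in place of the $f(\xi_i)$.

### E.1 Proof of Corollary 1

Let $f_{\nu,k}$ be the degree-$k$ Hermite component of $z\mapsto f(\nu\Sigma^{1/2}z)$. Mehler's formula and $f=\nabla\varphi$ give

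$$Q_{il}=\sum_{k\ge0}\tilde c_{il}^{\,k}\,\mathbb E\langle f_{\nu_i,k},f_{\nu_l,k}\rangle,\qquad\frac{\operatorname{Var}\varphi(\nu g)}{\nu^2}=\sum_{k\ge0}\frac{\mathbb E\|\Sigma^{1/2}f_{\nu,k}\|^2}{k+1}.$$

By (5), all but a fraction $\chi\rho^2$ of the pairs have $\tilde c_{il}\le3/4$. For these pairs, use Cauchy–Schwarz and $(3/4)^k\lesssim1/(k+1)$. For the others, (11) gives $|Q_{il}|\lesssim\Delta^2_{\rm cen}$. Conclude by (16). ∎

### E.2 Removing the signal

Let $\mathcal R^*$ be the dual norm. In the vector case, let $\Psi=\sqrt s$ and $\mathsf s=\operatorname{sign}(\theta^\star)$, and let $x_\perp$ be the part of $x$ off the support of $\theta^\star$. In the matrix case, let $U,V$ contain the singular vectors of $\theta^\star$ with nonzero singular values. Set $\Psi=\sqrt{2s}$, $\mathsf s=UV^\top$ and $x_\perp=(I-UU^\top)x(I-VV^\top)$.

Decomposability gives $\mathcal R(\Delta)\le\tau+2\Psi\|\Delta\|$ on $\mathcal C-\theta^\star$. By Hölder's inequality,

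$$\mathsf{df}\lesssim1+K\,\mathbb E\mathcal R^*(g)+\Psi^2\,\mathbb E\mathcal R^*(g)^2.\tag{17}$$

The moment $\mathbb E\mathcal R^*(g)^2$ is $\mathcal O(\log d)$ for vectors and $\mathcal O(p)$ for matrices. Thus Theorem 1 applies in both corollaries.

Let $f_0(x)$ be the projection of $x_\perp$ onto $\{\mathcal R\le\tau\}$. It soft-thresholds the entries, or the singular values, at a level $\Lambda\le\mathcal R^*(x)$. Thresholding $\theta^\star+\Lambda\mathsf s+x_\perp$ at the same level shows that $f_0(x)=f(\Lambda\mathsf s+x_\perp)$. By nonexpansiveness,

$$\|f(x)-f_0(x)\|\le\|x-x_\perp\|+\Lambda\|\mathsf s\|\le2\Psi\mathcal R^*(x).$$

Replacing $f$ by $f_0$ therefore changes $\Delta_{\rm ens}$ and $\Delta_{\rm cen}$ by $\mathcal O(\Delta_{\rm stat})$. We make this replacement below.

### E.3 Proof of Corollary 2

If $K\le s\sqrt{\log d}$, then $\Delta_{\rm slack}\le\Delta_{\rm stat}$, and (a) follows from $\|f_0(x)\|^2\le\tau\|x\|_\infty$. So assume $K>s\sqrt{\log d}$. By (17), $\zeta\lesssim1/\log d$.

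Let $S_u$ denote soft thresholding at level $u$, and let $Z$ be standard Gaussian. For $u\ge1$ and $k=1,2$,

$$\mathsf m_k(u)\triangleq\mathbb E|S_u(Z)|^k\asymp u^{-k-1}e^{-u^2/2},\qquad\bar\Phi(u)\asymp u^{-1}e^{-u^2/2}.$$

There are $d'\asymp d$ off-support coordinates. Define $\lambda_i$ by $d'\mathsf m_1(\lambda_i)=\tau/\nu_i\asymp K$. Since $d\ge N^{1+\delta}$, we obtain $\lambda_i^2=\lambda^2+\mathcal O(1)\asymp\log d$.

*Step 1: deterministic thresholds.* Restrict $g=\xi_i/\nu_i$ to the off-support coordinates, and write $f_0(\xi_i)=\nu_iS_\Lambda(g)$. Put

$$Y=\|S_{\lambda_i}(g)\|_1-\tau/\nu_i,\qquad n_+=\#\{k:|g_k|>\lambda_i+1/\lambda\}.$$

For an even function $H$, Mehler's formula gives $\operatorname{Cov}(H(g_k),H(g_l))\le\Sigma_{kl}^2\operatorname{Var}H(Z)$. Also $\sum_l\Sigma_{kl}^2\le L$. Hence

$$\mathbb EY^2\lesssim K/\lambda,\qquad\operatorname{Var}n_+\lesssim\mathbb En_+\asymp K\lambda.$$

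By Chebyshev's inequality, the event

$$\mathcal A=\{n_+\ge\mathbb En_+/2,\ |Y|<\mathbb En_+/(2\lambda)\}$$

fails with probability $\mathcal O(1/(K\lambda))$.

Changing the threshold moves all magnitudes in the same direction. Therefore

$$n_+\min\{|\Lambda-\lambda_i|,1/\lambda\}\le\|S_\Lambda(g)-S_{\lambda_i}(g)\|_1\le|Y|,$$

and $\|S_\Lambda(g)-S_{\lambda_i}(g)\|^2\le|\Lambda-\lambda_i|\,|Y|$. On $\mathcal A$, the last expression is at most $2Y^2/\mathbb En_+$. On $\mathcal A^c$, the bound $\Lambda\le\|g\|_\infty$ gives

$$\mathbb E\big[|\Lambda-\lambda_i|^21_{\mathcal A^c}\big]\lesssim\mathbb P(\mathcal A^c)\log d+d\,\mathsf m_2(2\sqrt{\log d})\lesssim\lambda/K.$$

Cauchy–Schwarz now shows that $\mathbb E\|S_\Lambda(g)-S_{\lambda_i}(g)\|^2\lesssim1$. We may thus use the deterministic thresholds $\lambda_i$, at a cost $\mathcal O(\sigma/\sqrt N)$ in root mean square error.

Since $d'\nu_i^2\mathsf m_2(\lambda_i)\asymp\Delta_{\rm slack}^2$, this and (11) prove the claim about $r^\infty$.

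*Step 2: pairwise overlaps.* Let $Z,Z'$ be standard Gaussians with correlation $c\in[0,1)$, and let $\beta(c)=\sqrt{(1-c)/(1+c)}$. Their minimum has density $2\phi(y)\bar\Phi(\beta y)$, where $\phi$ is the standard Gaussian density. Given that the minimum is $y>0$, Mills' ratio bounds the mean of $|Z-Z'|$ by $\sqrt{1-c^2}/(\beta y)\le2/y$. For $u\ge1$, it follows that

$$\mathbb E(Z-u)_+(Z'-u)_+\asymp\mathsf m_2(u)\,\bar\Phi(\beta u).\tag{18}$$

For the upper bound, integrate $(y-u)(y-u+2/u)$ against this density over $y>u$. For the lower bound, keep only $y\in[u+1/u,u+2/u]$. Formula (18) also holds for $c=1$.

Put $M(c)=\mathbb E(Z-\lambda_i)_+(Z'-\lambda_l)_+$. This is nondecreasing on $[-1,1]$, since Gaussian integration by parts gives $M'(c)=\mathbb P(Z>\lambda_i,Z'>\lambda_l)$. For the thresholded vectors,

$$Q_{il}=2d'\nu_i\nu_l\big(M(\tilde c_{il})-M(-\tilde c_{il})\big)\ge2d'\nu_i\nu_l\big(M(\tilde c_{il})-M(0)\big)\ge0.$$

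Sandwich $M$ between the versions of (18) with $u=\lambda_i$ and $u=\lambda_l$. In both cases, $u^2\beta(\tilde c_{il})^2=\lambda^2\beta(c_{il})^2+\mathcal O(1)$, because $\zeta\lesssim1/\log d$. Such a change alters $\bar\Phi$ by a bounded factor. Hence

$$c\,\bar\Phi(\lambda\beta(c_{il}))-C\bar\Phi(\lambda)\le\frac{Q_{il}}{\Delta^2_{\rm slack}}\le C\bar\Phi(\lambda\beta(c_{il})).$$

The average of $m\langle w_i,w_l\rangle$ is one, so the average of $c_{il}$ is at least $1/\chi$. At least a fraction $1/(2\chi)$ of the pairs therefore have $c_{il}\ge1/(2\chi)$. It follows that $\bar\Phi(\lambda)/\Gamma(W)\to0$ as $\lambda\to\infty$, uniformly in $W$. For small $c_1$, the subtracted term is absorbed after averaging. Now (16) proves (a).

*Part (b).* By (5) and $2\bar\Phi(x)\le e^{-x^2/2}$,

$$\Gamma(W)\le\chi\rho^2+\Big(\frac{(K+1)\log d}d\Big)^{1/(1+\delta)}.$$

If $d\ge N^{2+\delta}$, the last term is at most $1/N$, because $(K+1)\log d\le N$. If $\tau\le\sigma\sqrt s$, we instead bound it by $(K+1)\log d/N$ and use $K\le\sqrt{sN}$. In either case, its product with $\Delta_{\rm slack}^2$ is $\mathcal O(\Delta^2_{\rm stat})$.

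*Part (c).* The hypothesis gives $m\|w_i-\frac1m1\|^2\le1/\log d$, so $c_{il}\ge1-2/\log d$. Every argument of $\bar\Phi$ in the definition of $\Gamma(W)$ is then bounded. ∎

### E.4 Proof of Corollary 3

For $\nu\in\mathcal I$, the matrix $f_0(\nu g)/\nu$ is the projection of a $p'\times p'$ standard Gaussian matrix, $p'\ge p/2$, onto the nuclear ball of radius $\tau/\nu\asymp K$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of this Gaussian matrix, and let $\bar\sigma_j$ be their classical Marchenko–Pastur locations.

Eigenvalue rigidity [21, Theorem 2.10] states that, outside an event of probability smaller than any fixed power of $p$,

$$|\sigma_j-\bar\sigma_j|\le p^{\delta/2-1/6}j^{-1/3}\qquad(j\le p'/2).$$

In this range, $2\sqrt{p'}-\bar\sigma_j\asymp p^{-1/6}j^{2/3}$. Thresholding either sequence at $2\sqrt{p'}-p^{-1/6}y$, where $p^\delta\le y\le cp^{2/3}$, therefore leaves total mass of order $p^{-1/6}y^{5/2}$.

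Put $k=K^{3/5}p^{1/10}\in[p^{2/5},p^{7/10}]$. The projection corresponds to $y\asymp k^{2/3}$. For either sequence, it has $\mathcal O(k)$ nonzero entries, each of size $\mathcal O(K/k)$, with sum of order $K$. Its squared norm has order $K^2/k$. Hence

$$\mathbb E\|f_0(\nu g)\|^2\asymp\nu^2K^{7/5}p^{-1/10}\asymp\Delta^2_{\rm slack},$$

which proves the claim about $r^\infty$.

Let $\varphi_0$ be the potential of $f_0$, defined as in Section 2. The variable $\varphi_0(\nu g)/\nu^2$ is a convex function of the singular values, and its gradient is the projected sequence. On the rigidity event, convexity bounds its distance from its value at $(\bar\sigma_j)$ by

$$C\frac Kk\sum_{j\le Ck}p^{\delta/2-1/6}j^{-1/3}\lesssim p^{\delta/2}K^{4/5}p^{-1/5}.$$

The complementary event is negligible, because $0\le\varphi_0(\nu g)/\nu^2\lesssim K\sigma_1$. Consequently,

$$\frac{\operatorname{Var}\varphi_0(\nu g)}{\nu^2}\lesssim\nu^2p^\delta K^{8/5}p^{-2/5}\asymp K^{1/5}p^{\delta-3/10}\Delta^2_{\rm slack}.$$

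Applying the argument of Section E.1 to $f_0$, and then Theorem 1, completes the proof. ∎
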